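\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\BSS}{\mathrm{BSS}}
\newcommand{\PSS}{\mathrm{PSS}}

\title{Forecasting rare exceedances in a Gaussian location model:\\
a short proof of the cost of thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a weather variable exceeds a high threshold can be learned
from binary outcomes, or deduced from a model fitted to the continuous
observations. Baggio and Muzy (2026) compared these approaches in a Gaussian
location model. They found the rare-event behavior of both estimation errors and
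showed that their ratio is of order $p\ln(1/p)$ as the event probability $p$
tends to zero. Their derivation uses normal probabilities in dimensions two,
three and four, together with the tail asymptotics of the bivariate normal law.
We give a one-dimensional proof, under the same assumptions and with the same
constants. The two errors are Gaussian integrals whose integrands differ by the
square of a Mills-type ratio, and completing one square allows this factor to be
taken outside the integral. The same identity yields the Brier and logarithmic
scores. A separate short expansion gives the Peirce skill score, including
logarithmic factors that were previously omitted.
\end{abstract}

\section{Introduction}

Warnings of strong wind or heavy rain rest on the probability that a local
variable will exceed a prescribed level. There are two usual ways to estimate
it. A classifier may be trained on the record of exceedances, or a conditional
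distribution may be fitted to the observed values and its tail integrated. The
first approach discards the magnitudes of the observations, and one would like
to know what this costs when exceedances are rare.

The loss of efficiency caused by dichotomizing a normal response is well known
in biostatistics \citep{suissa,fedorov,peacock}. For logistic regression with
rare events, \citet{wang} showed that precision is governed by the number of
events rather than by the sample size. In weather forecasting, \citet{bm},
hereafter BM, quantified the loss in a Gaussian location model inspired by
\citet{lerch}. Their main result consists of rare-event equivalents for the
estimation errors $\cE_1$ of the classifier and $\cE_2$ of the distributional
model, and hence for their ratio (their Eqs.~24--26).

BM compute the two errors separately. The error $\cE_2$ is an explicit Gaussian
integral. For $\cE_1$, they express the second, third and fourth moments of the
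conditional probability as multivariate normal probabilities, discard the last
two, and insert the tail equivalent of the first. That equivalent is a result
of bivariate extreme value theory \citep{ledford,fs11}. The shortest derivation
of it that we know starts from a formula of \citet{steck} for the diagonal of
the normal copula \citep[see][Eq.~3.19]{meyer} and integrates a regularly
varying function, as in \citet{fs15}.

The contribution of this note is to remove that whole part of the argument. We
compare $\cE_1$ directly with $\cE_2$, so the ratio is obtained first and the
equivalent of $\cE_1$ follows by division. No multivariate normal probability
has to be estimated. The tools are classical: the delta method, Mills' estimate
of the normal tail, and the Gaussian change of measure that underlies Laplace's
method. The model, its assumptions and the asymptotic laws are due to BM, who
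also use Mills' estimate in a saddle-point evaluation of the logarithmic score
of the distributional model. What we add is the observation that one elementary
lemma covers both approaches.

Section~\ref{sec:problem} defines the two approaches and the scores.
Section~\ref{sec:theory} states and discusses the results, and
Section~\ref{sec:concl} concludes. The main theorem is proved in
Appendix~\ref{app:errors}, and the scores are treated in
Appendices~\ref{app:bs} and~\ref{app:pss}.

\section{Statement of the problem}\label{sec:problem}

\subsection{Exceedances as binary outcomes}

Let $Y_{t+h}$ be the variable to be forecast and $X_t$ the covariates known at
time $t$. The threshold $Q_p$ is exceeded with climatological probability $p$.
We put
\[
I_{t+h}=\mathbf 1\{Y_{t+h}\ge Q_p\},\qquad p_t=\Pr(I_{t+h}=1\mid X_t),
\]
so that $\E[p_t]=p$. The standard normal density and distribution function are
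$\phi$ and $\Phi$, and $\xi$ is a standard normal variable. Throughout,
\[
z=-\Phi^{-1}(p),\qquad L=\ln(1/p),
\]
and $\sim$ means that the quotient of the two sides tends to one, as $p\to0$
unless another limit is indicated.

\subsection{The two modeling approaches}

Each model $M_k$ has a real output $o_k(X_t;\theta)$, whose parameter is fitted
by maximum likelihood on $N$ observations. The classifier $M_1$ sees only the
indicators, and its output is a logit. The distributional model $M_2$ sees the
continuous values and treats them as conditionally Gaussian with known variance
$\sigma^2$. Its output is the conditional mean divided by $\sigma$. The
forecasts are
\[
\widehat p^{(1)}_t=\frac1{1+e^{-o_1}},\qquad
\widehat p^{(2)}_t=\Phi(o_2-Q_p/\sigma).
\]
Let $v_k$ be the asymptotic variance of $\widehat p^{(k)}_t$ at the covariate
value $X_t$, that is, $1/N$ times the variance of the limit law of
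$\sqrt N(\widehat p^{(k)}_t-p_t)$. As in BM, the estimation error is the
integrated asymptotic variance
\[
\cE_k=\E[v_k].
\]

\subsection{Verification scores}\label{sec:scores}

Following BM, we work with the large-sample forms of the scores, in which bias
is neglected. An unbiased forecast of variance $v_k$ has Brier score
$\E[p_t(1-p_t)]+\cE_k$. Its logarithmic score exceeds that of $p_t$ by a
Kullback--Leibler divergence, of which we retain the quadratic term $\cR_k$. We
therefore define
\begin{equation}\label{eq:scores}
\BSS_k=1-\frac{\E[p_t(1-p_t)]+\cE_k}{p(1-p)},\qquad
\cR_k=\frac12\,\E\!\left[\frac{v_k}{p_t(1-p_t)}\right],\qquad
\Delta\mathrm{LS}_{1,2}=\cR_1-\cR_2 .
\end{equation}
The Peirce skill score $\PSS_k$ is the hit rate minus the false alarm rate of
the rule that issues an alarm when $\widehat p^{(k)}_t>p$. To compute it, we
give the error of $o_k$ its asymptotic normal law, independently of
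$Y_{t+h}$ given $X_t$. We write $\BSS_*$ and $\PSS_*$ for the scores of the true
probability $p_t$.

\section{Theoretical analysis of the Gaussian location model}\label{sec:theory}

The model is $Y_{t+h}=\mu_t+\nu_{t+h}$. The signal $\mu_t=F(X_t)$ has law
$\mathcal N(0,s^2)$, and the noise $\nu_{t+h}$ has law $\mathcal N(0,\sigma^2)$
and is independent of $X_t$. The ratio $\eta=\sigma/s\in(0,\infty)$ is fixed.
Then $Q_p=z\sqrt{s^2+\sigma^2}$, and the standardized distance to the threshold,
$U=(Q_p-\mu_t)/\sigma$, has density
\begin{equation}\label{eq:f}
f(u)=\eta\,\phi\bigl(\eta u-z\sqrt{1+\eta^2}\bigr).
\end{equation}
With $w(u)=\Phi(u)\Phi(-u)$, we have $p_t=\Phi(-U)$ and $p_t(1-p_t)=w(U)$.

\subsection{Asymptotic errors and their effect on the scores}

Let $g_k=\nabla_\theta o_k(X_t;\theta)$ at the true parameter, let
$J_k=\E[g_kg_k^\top]$, and let $\mathcal I_k$ be the Fisher information of one
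observation. The assumptions of BM are the following.
\begin{itemize}
\item[(H1)] \emph{Regularity.} Both models are smooth and correctly specified,
and $\sqrt N(\widehat\theta-\theta)$ converges in law to
$\mathcal N(0,\mathcal I_k^{-1})$.
\item[(H2)] \emph{Factorized information.} $\mathcal I_1=\E[w(U)]\,J_1$.
\item[(H3)] \emph{Constant local variance.}
$\E[g_k^\top J_k^{-1}g_k\mid U]=V_k$, where $V_k>0$ depends on neither $U$
nor $p$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under (H1)--(H3), for every $p\in(0,1)$,
\begin{equation}\label{eq:finite}
\cE_1=\frac{V_1}{N}\,\frac{\E[w(U)^2]}{\E[w(U)]},\qquad
\cE_2=\frac{V_2\,\eta}{2\pi N\sqrt{2+\eta^2}}
\exp\!\left(-\frac{1+\eta^2}{2+\eta^2}\,z^2\right).
\end{equation}
As $p\to0$,
\begin{equation}\label{eq:ratio}
\frac{\cE_2}{\cE_1}\sim
\frac{V_2}{V_1}\,\frac{2\eta^2(1+\eta^2)}{(2+\eta^2)^2}\;p\ln(1/p)
\end{equation}
and
\begin{equation}\label{eq:errors}
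\cE_1\sim\frac{K_1}{N}\,p^{\frac{\eta^2}{2+\eta^2}}L^{-\frac1{2+\eta^2}},
\qquad
\cE_2\sim\frac{K_2}{N}\,p^{\frac{2+2\eta^2}{2+\eta^2}}
L^{\frac{1+\eta^2}{2+\eta^2}},
\end{equation}
where
\[
K_1=\frac{V_1(2+\eta^2)^{3/2}}{\eta(1+\eta^2)}\,(4\pi)^{-\frac1{2+\eta^2}},
\qquad
K_2=\frac{V_2\,\eta}{2\pi\sqrt{2+\eta^2}}\,(4\pi)^{\frac{1+\eta^2}{2+\eta^2}}.
\]
\end{theorem}

These are the constants of BM. Since $N\cE_k$ does not depend on $N$, the
equivalents are uniform in $N$. In particular, they hold in the joint regime
$p\to0$, $Np\to\infty$.

For the scores, put
\[
\kappa=\sqrt{1+\eta^2}-\eta,\qquad \gamma=2\eta\kappa=1-\kappa^2\in(0,1),
\qquad B=f(z)/z .
\]

\begin{proposition}\label{prop:scores}
Assume (H1)--(H3) and let $p\to0$.
\begin{itemize}
\item[(a)] $\BSS_k=\BSS_*-\dfrac{\cE_k}{p(1-p)}$, with
$\BSS_*\sim\dfrac{K_1}{V_1}\,p^{\frac{\eta^2}{2+\eta^2}}L^{-\frac1{2+\eta^2}}$.
\item[(b)] $\Delta\mathrm{LS}_{1,2}=\dfrac1{2N}
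\left[V_1-(1+o(1))\dfrac{2V_2\eta^2}{1+\eta^2}\,pL\right]$.
\item[(c)] Suppose also that $g_k^\top J_k^{-1}g_k=V_k$ almost surely and that
$Np\to\infty$. Then $B\sim\eta\,p^{\kappa^2}(4\pi L)^{-\gamma/2}$ and
\begin{equation}\label{eq:pss}
1-\PSS_*\sim\frac{4B}{\gamma(2-\gamma)},\quad
\PSS_*-\PSS_1\sim\frac{V_1B}{2Np},\quad
\PSS_*-\PSS_2\sim\frac{V_2BL}{N}.
\end{equation}
Consequently $1-\PSS_1/\PSS_2\sim V_1B/(2Np)$.
\end{itemize}
In each case $M_2$ has the better score for all sufficiently small $p$.
\end{proposition}

Parts (a) and (b) are Eqs.~(27) and (28) of BM. Up to logarithms, the three
terms in \eqref{eq:pss} are of order $p^{\kappa^2}$, $p^{-\gamma}/N$ and
$p^{1-\gamma}/N$, as in their Eqs.~(29) and (30). The pointwise form of (H3) in
(c) is also the one they use for this score.

\subsection{Interpretation and scope}

The proof separates the two factors in \eqref{eq:ratio}. The factor $p$ is the
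mean information $\E[w(U)]$ that a binary label carries about its logit. The
logarithm comes from the sensitivities of the two forecasts to their outputs,
which are $w(U)$ for $M_1$ and $\phi(U)$ for $M_2$. Their quotient is close to
$1/U$, and both errors are concentrated within a bounded distance of one point
$U=u_2$, with $u_2^2$ of order $\ln(1/p)$.

BM introduce (H2) and (H3) as modeling approximations, and here they are
hypotheses. They hold exactly, with $V_1=V_2=1$, when the only unknown is an
additive constant in the output. We do not claim that they hold for a general
neural network. Likewise, Proposition~\ref{prop:scores} concerns the
large-sample scores of Section~\ref{sec:scores}, not exact finite-sample scores.
For the Peirce score, BM apply the normal approximation to the forecast rather
than to the output. The remark in Appendix~\ref{app:pss} shows that their
convention gives the same terms when $N\to\infty$ first, and that
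$Np\to\infty$ alone is not sufficient for it.

\section{Conclusions}\label{sec:concl}

The rare-event comparison of classification with distributional regression in
the Gaussian location model is a one-dimensional calculation. The two errors,
the information in a binary label and the excess logarithmic score are all
expectations of a power of $\phi(U)$ times a function that behaves like a power
of $U$. Completing the square evaluates all of them, and the bivariate normal
tail becomes a by-product of the argument.

\appendix
\numberwithin{equation}{section}

\section{Computation of the prediction errors}\label{app:errors}

This appendix proves Theorem~\ref{thm:main}. We use Mills' estimate
\citep[Ch.~VII, Lemma~2]{feller}: $\Phi(-u)\le\phi(u)/u$ for $u>0$, and the two
sides are equivalent as $u\to\infty$. At $u=z$ it gives
\begin{equation}\label{eq:mills}
p\sim\phi(z)/z,\qquad\text{hence}\qquad z^2\sim2L,\qquad e^{-z^2}\sim4\pi p^2L .
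\end{equation}

\subsection{Reduction to Gaussian integrals}

The derivative of the log-likelihood with respect to the output is
$I_{t+h}-p_t$ for $M_1$ and $\nu_{t+h}/\sigma$ for $M_2$. Thus
$\mathcal I_1=\E[w(U)g_1g_1^\top]$ and $\mathcal I_2=J_2$. The derivatives of
the forecasts with respect to the outputs are $w(U)$ and $\phi(U)$. By (H1),
(H2) and the delta method,
\begin{equation}\label{eq:v}
v_1=\frac{w(U)^2}{N\,\E[w(U)]}\;g_1^\top J_1^{-1}g_1,\qquad
v_2=\frac{\phi(U)^2}{N}\;g_2^\top J_2^{-1}g_2 .
\end{equation}
Taking expectations and using (H3),
\begin{equation}\label{eq:E}
\cE_1=\frac{V_1}{N}\,\frac{\E[w(U)^2]}{\E[w(U)]},\qquad
\cE_2=\frac{V_2}{N}\,\E[\phi(U)^2].
\end{equation}

\subsection{Completing the square}

For $a\in\{1,2\}$, set
\[
u_a=\frac{\eta\sqrt{1+\eta^2}}{a+\eta^2}\,z,\qquad
A_a=\frac{\eta}{(2\pi)^{a/2}\sqrt{a+\eta^2}}
\exp\!\left(-\frac{a(1+\eta^2)}{2(a+\eta^2)}\,z^2\right).
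\]

\begin{lemma}
We have $\E[\phi(U)^a]=A_a$. If $b\in\mathbb R$ and $G$ is measurable, with
$|G(u)|\le C(1+|u|)^b$ on $\mathbb R$ and $G(u)\sim u^b$ as $u\to+\infty$, then
\[
\E[\phi(U)^aG(U)]\sim A_a\,u_a^b .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:f} and the identity
\[
au^2+\bigl(\eta u-z\sqrt{1+\eta^2}\bigr)^2
=(a+\eta^2)(u-u_a)^2+\frac{a(1+\eta^2)}{a+\eta^2}\,z^2,
\]
the function $\phi^af$ is $A_a$ times the density of $u_a+\zeta$, where
$\zeta=\xi/\sqrt{a+\eta^2}$. Hence
\[
\E[\phi(U)^aG(U)]=A_a\,\E[G(u_a+\zeta)],
\]
and $G=1$ gives the first claim. The law of $\zeta$ does not depend on $p$,
while $u_a\to\infty$. So $G(u_a+\zeta)/u_a^b\to1$ for each value of $\zeta$. By
the triangle inequality, $(1+|u_a+\zeta|)/(1+u_a)$ lies between
$(1+|\zeta|)^{-1}$ and $1+|\zeta|$. For $u_a\ge1$ we therefore have
$|G(u_a+\zeta)|/u_a^b\le C(2+2|\zeta|)^{|b|}$, and dominated convergence
applies.
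\end{proof}

\subsection{Comparison of $M_1$ and $M_2$}

Write $w=\phi\rho$. The function $\rho$ is continuous, positive and even, and
$\rho(u)\sim1/u$ as $u\to+\infty$ by Mills' estimate. Thus $(1+|u|)\rho(u)$ lies
between two positive constants, and the lemma applies to every power of $\rho$.
Taking $(a,G)=(1,\rho)$ and $(a,G)=(2,\rho^2)$ gives
\begin{equation}\label{eq:w}
\E[w(U)]\sim\frac{A_1}{u_1}=\frac{\phi(z)}{z}\sim p,\qquad
\E[w(U)^2]\sim\frac{A_2}{u_2^2}.
\end{equation}
By \eqref{eq:E}, $\cE_2=V_2A_2/N$, which proves \eqref{eq:finite}, and
\[
\frac{\cE_2}{\cE_1}\sim\frac{V_2}{V_1}\,p\,u_2^2 .
\]
Since $z^2\sim2L$, this is \eqref{eq:ratio}. Substituting
$e^{-z^2}\sim4\pi p^2L$ in \eqref{eq:finite} gives the equivalent of $\cE_2$ in
\eqref{eq:errors}. Dividing it by \eqref{eq:ratio} gives that of $\cE_1$. \qed

\section{Brier and logarithmic scores}\label{app:bs}

\emph{Proof of Proposition~\ref{prop:scores}(a).} The identity is
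\eqref{eq:scores}, with $\BSS_*=(\E[p_t^2]-p^2)/(p(1-p))$. The lemma with $a=2$
and $G(u)=\mathbf 1\{u\ge0\}\rho(u)^2/\Phi(u)^2$ gives
$\E[p_t^2\mathbf 1\{U\ge0\}]\sim A_2/u_2^2$. For large $z$,
\[
\Pr(U<0)\le e^{-(1+\eta^2)z^2/2},\qquad p^2\le e^{-z^2}.
\]
Both are $o(A_2/u_2^2)$, because $\frac{1+\eta^2}{2+\eta^2}$ is smaller than
both $\frac{1+\eta^2}2$ and $1$. Hence $\E[p_t^2]\sim\E[w(U)^2]$ and
$\BSS_*\sim A_2/(pu_2^2)\sim N\cE_1/V_1$, and \eqref{eq:errors} completes the
proof. \qed

Since $\E[p_t^2]$ is the bivariate normal probability used by BM, this also
recovers its tail equivalent, and with \eqref{eq:finite} it gives their Eq.~(22)
as an equivalent.

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:scores}(b).} By \eqref{eq:scores},
\eqref{eq:v} and (H3), $\cR_1=V_1/(2N)$. The lemma with $(a,G)=(1,1/\rho)$ gives
\[
\frac{2N}{V_2}\,\cR_2=\E\!\left[\frac{\phi(U)}{\rho(U)}\right]\sim A_1u_1
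=\frac{\eta^2}{1+\eta^2}\,z\phi(z)\sim\frac{2\eta^2}{1+\eta^2}\,pL. \qed
\]

\section{Peirce skill score}\label{app:pss}

We prove Proposition~\ref{prop:scores}(c). We have $f(z)=\eta\phi(\kappa z)$, so
\eqref{eq:mills} gives the stated equivalent of $B$. On the scale $1/z$ around
$z$,
\begin{equation}\label{eq:local}
\frac{f(z+x/z)}{f(z)}=e^{\gamma x/2-\eta^2x^2/(2z^2)},\qquad
\frac{\phi(z+x/z)}{\phi(z)}=e^{-x-x^2/(2z^2)} .
\end{equation}
The rule that issues an alarm when $U<y$ has score
\[
S(y)=\frac{\E[p_t\mathbf 1\{U<y\}]}{p}-\frac{\E[(1-p_t)\mathbf 1\{U<y\}]}{1-p}
=\frac1{p(1-p)}\int_{-\infty}^y(\Phi(-u)-p)f(u)\,du .
\]

\paragraph{The true probability.} Here $\PSS_*=S(z)$. Since
$(p_t-p)^+=p_t-\min(p_t,p)$,
\[
1-S(z)=\frac{\E[\min(p_t/p,1)]-p}{1-p}.
\]
The quotient $\Phi(-z-x/z)/p$ tends to $e^{-x}$ by Mills' estimate. For $x\ge0$
it is at most $e^{-x}$, because $\phi(u+x/z)\le e^{-x}\phi(u)$ when $u\ge z$.
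Substituting $U=z+x/z$ and using \eqref{eq:local} and dominated convergence,
\[
\E[\min(p_t/p,1)]\sim B\int_{\mathbb R}\min(e^{-x},1)\,e^{\gamma x/2}\,dx
=\frac{4B}{\gamma(2-\gamma)} .
\]
As $p=o(B)$, this proves the first equivalent in \eqref{eq:pss}.

\paragraph{Estimation moves the alarm threshold.} The output error is
$\varepsilon_k\xi$, with $\xi$ independent of $(X_t,Y_{t+h})$ and
\[
\varepsilon_1^2=\frac{V_1}{N\,\E[w(U)]},\qquad \varepsilon_2^2=\frac{V_2}{N}.
\]
Put $\delta_1=\varepsilon_1$ and $\delta_2=z\varepsilon_2$. Then
$\delta_1^2\sim V_1/(Np)$ and $\delta_2^2\sim2V_2L/N$, and both tend to zero
because $Np\to\infty$ and $L\le1/p$. We claim that $M_k$ issues an alarm exactly
when $U<z+x_k/z$, where $x_k$ is a function of $\xi$ satisfying
\begin{equation}\label{eq:x}
|x_k|\le4\delta_k|\xi|,\qquad x_k/\delta_k\to\xi .
\end{equation}
For $M_2$ this holds with $x_2=\delta_2\xi$. For $M_1$, the logit of $\Phi(-u)$
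has derivative $-1/\rho(u)$, so $x_1$ is the solution of
\[
\int_z^{z+x_1/z}\frac{du}{\rho(u)}=\delta_1\xi .
\]
Mills' inequality gives $1/\rho(u)\ge|u|$, and the average of $|u|$ over any
interval with endpoint $z$ is at least $z/4$. This proves the bound in
\eqref{eq:x}. It follows that $1/\rho(u)\sim z$ uniformly on the interval of
integration, which proves the limit.

\paragraph{The cost of moving the threshold.} Writing $p-\Phi(-u)=\int_z^u\phi$
in the formula for $S$, we get
\[
S(z)-S(z+x/z)=\frac{B\,\phi(z)}{z\,p(1-p)}
\int_0^x\!\!\int_0^y\frac{\phi(z+y'/z)}{\phi(z)}\,\frac{f(z+y/z)}{f(z)}\,dy'\,dy .
\]
The prefactor is equivalent to $B$. By \eqref{eq:local}, the integrand is at
most $e^{2|x|}$, and it tends to one as $x\to0$, uniformly for $z\ge1$. At
$x=x_k$, the double integral divided by $\delta_k^2$ therefore tends to
$\xi^2/2$. It is bounded by $8\xi^2e^{8|\xi|}$ once $\delta_k\le1$. Since
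$\PSS_k=\E[S(z+x_k/z)]$, dominated convergence gives
\[
\PSS_*-\PSS_k\sim B\,\delta_k^2/2 .
\]
These are the last two equivalents in \eqref{eq:pss}. The statement on
$\PSS_1/\PSS_2$ follows because $\PSS_2\to1$ and $\delta_2/\delta_1\to0$. \qed

\begin{remark}
If the normal error is placed on $\widehat p^{(k)}_t$, as in BM, the loss of
score is
\[
\frac1{p(1-p)}\,\E\bigl[\,|p_t-p|\;\Phi\bigl(-|p_t-p|/\sqrt{v_k}\bigr)\bigr].
\]
Fix $p$ and let $N\to\infty$. Values of $p_t$ outside a neighborhood of $p$
contribute an exponentially small amount. The density of $p_t$ at $p$ is
$f(z)/\phi(z)$, and $\int_{\mathbb R}|y|\Phi(-|y|)\,dy=1/2$. Substituting
$p_t=p+y/\sqrt N$ thus shows that the loss is equivalent to
$v_kf(z)/(2p(1-p)\phi(z))$, with $v_k$ evaluated at $U=z$. Letting $p\to0$ then
gives the last two terms of \eqref{eq:pss} again.

With this convention, however, the expansion does not hold throughout the
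regime $Np\to\infty$. In Eq.~(C2) of BM, the argument of $\Phi$ is
$(p_t-p)/(\varepsilon_1p_t)<1/\varepsilon_1$, so the loss of $M_1$ is at least
$\Phi(-1/\varepsilon_1)\PSS_*$. If $Np\sim\ln L$, this bound equals
$L^{-1/(2V_1)+o(1)}$, which is much larger than $p^{-\gamma}/N$. This is why we
apply the normal approximation to the output.
\end{remark}

\end{document}
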